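\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dec}{decCE}
\DeclareMathOperator{\err}{err}
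\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}

\title{Feature Expansions Are Optimal for Decision Calibration\\ with Nonlinear Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is decision calibrated if agents who best respond to it assess their losses correctly. The usual way to reach this guarantee for nonlinear losses is to linearize them with a feature expansion. \citet{tang2025} showed that a bounded-norm kernel expansion gives dimension-free sample complexity when agents smooth their responses. What can be achieved for agents who respond exactly, and for losses that have no good expansion?

We answer both questions for every compact, symmetric, convex class of losses. Let $W(\eps)$ be the number of features needed to approximate the class to root mean square error $\eps$ under a worst-case outcome distribution. For any fixed number of actions, making a given predictor $\eps$-decision calibrated, while worsening none of its loss estimates by more than $\eps$, takes $W(\eps)/\eps^2$ samples, up to logarithmic factors and a constant rescaling of $\eps$. The lower bound applies to all algorithms, so no method can do better than feature expansion.

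The optimal predictors report signed measures, as kernel methods do. If the reports must be probability distributions and the class is universal, we show that the governing quantity is instead the number of bins needed to discretize the outcomes. The difference can be exponential: for the exponential kernel in high dimension, the sample complexity is $\tilde\Theta(\eps^{-4})$ with signed reports and $\exp(\Theta(\eps^{-2}))$ with probability reports.
\end{abstract}

\section{Introduction}

One forecast often serves many decision makers. Each has a finite set of actions and a loss $\ell(a,y)$, and takes the action that looks best under the forecast of the outcome $y$. \emph{Decision calibration} \citep{zhao2021} asks that the forecast correctly predict the average loss of every such policy. A constant forecast can meet this condition, so the task of interest is post-processing: we are given a predictor $p_0$, and must calibrate it without giving up its accuracy.

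For linear losses, polynomially many samples in the outcome dimension suffice. Nonlinear losses are handled by reduction to this case. One either rounds the outcome to finitely many bins, or finds features with $\ell(a,y)\approx\ip{r_\ell(a),\phi(y)}$ \citep{gopalan2024regression,lu2025}. Both reductions can be very expensive. \citet{tang2025} removed the dependence on the number of features under two assumptions: the losses lie in a ball of a reproducing kernel Hilbert space (RKHS), and agents use a smooth decision rule. For the deterministic rule they proved that \emph{auditing} needs $\Omega(\sqrt m)$ samples in dimension $m$. This does not determine the cost of \emph{achieving} calibration.

There is reason to suspect that linearization is wasteful. In supervised learning, sample complexity is governed by shattering dimensions, and classes that need exponentially many features can be easy to learn \citep{barron1993,kamath2020}. We therefore ask:
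\begin{quote}
\emph{Which loss classes admit sample-efficient decision calibration under exact best response? Is a small feature expansion only a proof technique, or is it necessary?}
\end{quote}

\subsection{Our Results and Techniques}

There are $K\ge2$ actions, and each $\ell(a,\cdot)$ ranges over a symmetric convex class $\Fs$, for example the unit ball of an RKHS or of the Lipschitz functions. A post-processing algorithm must achieve decision calibration error $\eps$, and may increase the root mean square error of each loss estimate by at most $\eps$. Let $n^\pm(\eps)$ be the sample complexity when forecasts are signed measures, like the predictors $\sum_i\alpha_i(x)\phi(y_i)$ of \citet{tang2025}. Let $n^+(\eps)$ be the sample complexity when they are probability distributions.

The \emph{feature dimension} $W(\rho)$ is the least $m$ such that, under every outcome distribution, some $m$ features approximate all of $\Fs$ to $L_2$ error $\rho$.

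\begin{theorem}[Informal Statement of Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:informal}
There are absolute constants $c,C$ such that, for every $\Fs$,
\[
c\,\frac{W(C\eps)}{\eps^2}\ \le\ n^\pm(\eps)\ \le\ \tilde O\Big(\frac{K^2\,W(c\eps/\sqrt K)}{\eps^2}\Big).
\]
\end{theorem}

Thus polynomially many samples suffice if and only if polynomially many features do. Any lower bound on $L_2$ approximation by linear features becomes a lower bound for all calibration algorithms. Conversely, the features may depend on the unknown distribution, need only be accurate on average, and need no norm bound. In particular, the auditing barrier does not prevent dimension-free post-processing for RKHS losses under our accuracy requirement.

The \emph{bin dimension} $B(\rho)$ is defined like $W(\rho)$, except that the approximation must come from randomly rounding the outcome to one of $m$ fixed outcomes. We call $\Fs$ \emph{universal} if its span is dense in the continuous functions.

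\begin{theorem}[Informal Statement of Theorems~\ref{thm:lowerplus} and~\ref{thm:upper}]
For every universal $\Fs$,
\[
c\sqrt{B(C\eps^{1/3})}\ \le\ n^+(\eps)\ \le\ \tilde O\Big(\frac{K^2\,B(c\eps/\sqrt K)^2}{\eps^2}\Big).
\]
\end{theorem}

So for probability forecasts, polynomially many samples suffice if and only if polynomially many bins do. Both upper bounds use randomized predictors, and both hold for deterministic predictors at polynomial cost (Theorem~\ref{thm:det}). For fixed $K$, Section~\ref{sec:examples} derives the following rates.

\begin{center}
\begin{tabular}{ll}
\hline
Loss class & Sample complexity\\ \hline
Exponential kernel, dimension $d\ge\eps^{-2}$ & $n^\pm=\tilde\Theta(\eps^{-4})$, \quad $n^+=\exp(\Theta(\eps^{-2}))$\\
$\ell_1$-bounded linear losses on $[-1,1]^d$ & $n^\pm=\tilde\Theta(d/\eps^2)$\\
Lipschitz losses on $[0,1]^d$, fixed $d$ & $n^\pm=\tilde\Theta(\eps^{-d-2})$\\
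Signed mixtures of shortfalls $(\ip{w,y}-t)_+$ & $n^\pm\ge\exp(\Omega(\min\{d,\eps^{-1/2}\}))$\\ \hline
\end{tabular}
\end{center}

In the last row, $O(\eps^{-2})$ samples estimate all expected losses at once. Polynomially many samples also suffice under the smooth rule, with the same accuracy requirement (Appendix~\ref{app:smooth}). The exponential cost is caused by exact best response.

\paragraph{Lower bounds.}
Best response is invariant under scaling, so agents can threshold any function in the \emph{span} of $\Fs$. When $W$ is large, we find a distribution of forecasts whose images spread over $\Omega(W)$ directions, and we bias the outcome along a hidden Gaussian direction. The difficulty is that the algorithm may move its forecasts, using what it has learned, to spoil the test that would reveal the bias. We show that an accurate predictor can move substantially in only a small fraction of the directions. We build the test after seeing the predictor, with those directions removed. For probability forecasts, a farthest-point argument finds many outcomes at which any accurate forecast has to concentrate. A universal class then shatters these forecasts.

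\paragraph{Upper bounds.}
We first learn a space of forecasts of dimension $W$. By the minimax theorem we may then assume a known prior over data distributions, and report a slightly perturbed projection of the posterior forecast. Mean square approximation allows loss estimates as large as $\sqrt W$, which would ruin a direct concentration argument. We control these large values one scale at a time, which keeps the sample size nearly linear in $W$.

\paragraph{Scope.}
Our results concern samples, and we make no claim about running time. We measure accuracy separately for each loss. \citet{tang2025} preserve the square loss in the RKHS norm, which is a different requirement and is undefined for a class without a feature map.

\section{Related Work}

\paragraph{Calibration and Decision Making}
The closest work is that of \citet{tang2025}, whose definition of decision calibration we use. \citet{zhao2021} treat finite outcome spaces. \citet{gopalan2024multiclass} relate auditing to agnostic learning and show that auditing decision calibration is computationally hard. \citet{noarov2023}, \citet{roth2024} and \citet{rivkin2026} forecast online for agents with linear losses, and \citet{farina2026} give online guarantees against tests in an RKHS. Sample complexity has been characterized for outcome indistinguishability with binary outcomes \citep{hu2022}, and optimal rates are known for multicalibration \citep{collina2026,noarov2026}. We know of no earlier characterization of decision calibration for arbitrary convex loss classes, or separation between signed and probability forecasts.

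\paragraph{Omniprediction and Linear Approximation}
\citet{gopalan2024regression} and \citet{lu2025} obtain guarantees for nonlinear losses from bases that approximate the losses uniformly. These are sufficient conditions. Our $W$ is an inverse Kolmogorov width, maximized over distributions. It is a deterministic version of the distributional dimension complexity of \citet{kamath2020}. They, and \citet{barron1993} before them, use such quantities to prove lower bounds for linear methods. Our lower bounds place no restriction on the method.

\paragraph{Techniques We Borrow}
Passing to a known prior follows the minimax proof of calibration \citep{hart2022}. Averaging over rounds is online-to-batch conversion, as in \citet{gupta2022}. We also use the mutual information method of \citet{russo2016}, Gaussian PAC-Bayes smoothing \citep{langford2002}, and outlier removal in the style of \citet{dunagan2004}. Section~\ref{sec:det} uses the patching method of \citet{zhao2021} and \citet{gopalan2022}.

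\section{Preliminaries}

\paragraph{Notations}
The outcome space $\Ys$ is a compact metric space, and $\Delta(\Ys)$ is the set of distributions on it. Data are drawn from a distribution $\Ds$ on $\Xs\times\Ys$. For a finite signed measure $q$ we write $f(q)=\int f\,dq$, and we identify $y$ with the point mass $\delta_y$. Euclidean norms are written $|\cdot|$. For a real random variable, $\|Z\|=(\E Z^2)^{1/2}$, and a subscript names the distribution. We set $\sgn(0)=1$. The letters $c,C$ denote positive absolute constants that may change between lines. Standard tools are stated in Appendix~\ref{app:tools}.

\subsection{Loss Functions and Mean Square Approximations}

Throughout, $\Fs$ is a convex set of continuous functions $\Ys\to[-1,1]$ that is compact in the uniform norm and satisfies $\Fs=-\Fs$. A loss is a tuple $\ell=(f_1,\dots,f_K)\in\Fs^K$, with $\ell(a,y)=f_a(y)$. For the lower bounds we fix the scale by assuming that
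\[
\Delta_*:=f_*(y_+)-f_*(y_-)\ge1\qquad\text{for some }f_*\in\Fs\text{ and }y_+,y_-\in\Ys .
\]

\begin{definition}[Feature and Bin Dimensions]
The feature dimension $W(\rho)$ is the least $m\ge1$ such that, for every finitely supported $P\in\Delta(\Ys)$, some subspace of $L_2(P)$ of dimension at most $m$ is within distance $\rho$ of every $f\in\Fs$.

The bin dimension $B(\rho)$ is the least $m\ge1$ such that, for every such $P$, there are outcomes $y_1,\dots,y_m$ and a map $T:\Ys\to\Delta(\{y_1,\dots,y_m\})$ with $\|f(T(y))-f(y)\|_P\le\rho$ for all $f\in\Fs$.
\end{definition}

The coordinates of $T$ are features, so $W\le B$. Both are finite because $\Fs$ is equicontinuous.

We also need a dual description. The letter $\mu$ always denotes a finitely supported distribution on $\Fs$. It defines a linear map
\[
\phi_\mu(q)=(f(q))_f\in L_2(\mu),\qquad |\phi_\mu(q)|^2=\E_{f\sim\mu}f(q)^2,
\]
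which sends $\Delta(\Ys)$ into the unit ball. Let $V(\rho)$ be the least $m$ such that, for every $\mu$, the convex hull of some $m$ points of $\phi_\mu(\Ys)$ is within distance $\rho$ of every point of $\phi_\mu(\Ys)$. The next lemma is proved in Appendix~\ref{app:dual}.

\begin{lemma}[Duality]\label{lem:dual}
Let $0<\rho\le1$.
\begin{enumerate}
\item[(a)] If $k\ge1$ and $W(\rho)>2k$, there are a finitely supported $P$ and a $\mu$ such that $\E_{y\sim P}\dist(\phi_\mu(y),E)^2>\rho^2/4$ for every subspace $E$ of dimension at most $k$.
\item[(b)] $B(8\rho)\le3V(\rho)^2/\rho^2$.
\end{enumerate}
\end{lemma}

\subsection{Predictors and Loss Estimators}

A \emph{predictor} $p$ maps a context, possibly at random, to a finite signed measure on $\Ys$. It estimates the loss of action $a$ by $f_a(p(x))$. Expectations over $(x,y)\sim\Ds$ include the randomness of $p$. We measure accuracy by
\[
\err_f(p)=\big\|f(p(x))-\E[f(y)\mid x]\big\|,\qquad
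\exc(p)=\sup_{f\in\Fs}\big(\err_f(p)-\err_f(p_0)\big).
\]
The excess error $\exc(p)$ is nonnegative because $0\in\Fs$.

\subsection{Decision Rules and Decision Calibration}

The optimal decision rule is $k_\ell(q)=\arg\min_af_a(q)$, with ties going to the smallest index. The decision calibration error is
\[
\dec(p)=\sup_{\ell,\ell'\in\Fs^K}\big|\E[f_a(y)-f_a(p(x))]\big|,\qquad\text{where }\ell=(f_1,\dots,f_K)\text{ and }a=k_{\ell'}(p(x)).
\]
If $\dec(p)\le\eps$, no agent gains more than $2\eps$ by adopting another agent's rule \citep{tang2025}.

\begin{definition}[Sample Complexity]
Let $n^\pm(\eps)$ be the least $n$ for which some algorithm has the following guarantee. For every $\Xs$, every deterministic $p_0:\Xs\to\Delta(\Ys)$ and every $\Ds$, given $p_0$ and $n$ i.i.d.\ samples from $\Ds$, it returns with probability at least $2/3$ a predictor satisfying
\[
\dec(p)\le\eps\qquad\text{and}\qquad\exc(p)\le\eps .
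\]
Define $n^+(\eps)$ in the same way, with $p$ required to take values in $\Delta(\Ys)$.
\end{definition}

\begin{lemma}\label{lem:test}
For every $g\in\operatorname{span}\Fs$ and $f\in\Fs$,
\begin{equation}\label{eq:test}
\dec(p)\ge\E\big[\sgn(g(p(x)))\,(f(y)-f(p(x)))\big].
\end{equation}
Moreover, $n^+(\eps)\ge n^\pm(\eps)\ge c/\eps^2$ for $\eps\le c$.
\end{lemma}
\begin{proof}
Since $\Fs$ is convex and symmetric, we may rescale $g$ to lie in $\Fs$. Take $\ell'=(-g,g,\dots,g)$ and $\ell=(f,-f,\dots,-f)$. For the second claim, use a single context and let $y\in\{y_+,y_-\}$, with $\Pr[y=y_+]=\frac12\pm2\eps$. By \eqref{eq:test} with $g=0$, a calibrated predictor determines $\E f_*(y)$ to within $\eps$. It therefore distinguishes the two coins, which takes $c/\eps^2$ samples.
\end{proof}

\section{Lower Bounds under the Deterministic Optimal Decision Rule}

\subsection{Features Are Necessary}

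\begin{theorem}\label{thm:lower}
For every $\Fs$, every $K\ge2$ and every $\eps\le c$, we have $n^\pm(\eps)\ge c\,W(C\eps)/\eps^2$.
\end{theorem}

The contexts of the hard instance are themselves outcomes, and the initial predictor is
\[
p_0(x)=\tfrac12\delta_x+\tfrac14\delta_{y_+}+\tfrac14\delta_{y_-}.
\]
We first choose a distribution of contexts under which these forecasts spread over many directions.

\begin{lemma}\label{lem:spread}
Suppose $m\ge1$ and $W(\rho)>2m+2$. There are a $\mu$, a symmetric contraction $G$ of $L_2(\mu)$, and a finitely supported distribution of $x$ such that $G\phi_\mu(p_0(x))=v_xu_x$, where $v_x>0$, $|u_x|=1$, and
\[
\E\,u_xu_x^\top\preceq I/m,\qquad \E\,v_x^{-2}\le16/\rho^2 .
\]
\end{lemma}
\begin{proof}
Take $P,\mu$ from Lemma~\ref{lem:dual}(a) with $k=m+1$. Put $\psi_x=\phi_\mu(p_0(x))$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\E_P\psi_x\psi_x^\top$. The vector $\phi_\mu(x)$ equals $2\psi_x$ minus a fixed vector. Adding that vector to the span of the top $m$ eigenvectors shows that $4\sum_{i>m}\lambda_i>\rho^2/4$.

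In particular, $\Sigma$ has rank greater than $m$. By continuity there is $\lambda>0$ with $\sum_i\min(\lambda_i,\lambda)=m\lambda=:\tau$. This forces $\lambda_{m+1}\le\lambda$, so $\tau\ge\sum_{i>m}\lambda_i>\rho^2/16$.

Let $G$ multiply the $i$-th eigenvector by $\min(1,\sqrt{\lambda/\lambda_i})$, and put $v_x=|G\psi_x|$. Then $\E_Pv_x^2=\tau$. Give $x$ probability $P(x)v_x^2/\tau$. Under this distribution, $\E u_xu_x^\top=G\Sigma G/\tau\preceq I/m$ and $\E v_x^{-2}\le1/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\eta=2^{11}\eps$, $\delta=2^{-18}$ and $\rho=8\eta/\delta^2$, with $\eps$ small enough that $\rho\le1$. Let $m=\lfloor(W(\rho)-3)/2\rfloor$. If $m<\delta^{-2}$, the theorem follows from Lemma~\ref{lem:test}. Otherwise, suppose for contradiction that an algorithm succeeds with $n\le2\delta^2m/\eta^2$ samples.

\emph{Step 1: the hidden direction.}
Draw $x$ as in Lemma~\ref{lem:spread}. Let $\gamma$ be a standard Gaussian vector in $L_2(\mu)$, and let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Put $s=\Psi(\ip{\gamma,u_x})$. Under $\Ds_\gamma$, the outcome is drawn from
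\[
p_0(x)+\tfrac{\eta}{4}\,s\,(\delta_{y_+}-\delta_{y_-}).
\]
We have $\KL(\Ds_\gamma\|\Ds_0)\le\chi^2(\Ds_\gamma\|\Ds_0)\le\eta^2/2$. Hence the mutual information between $\gamma$ and the output $p$ satisfies
\begin{equation}\label{eq:info}
I(\gamma;p)\le n\eta^2/2\le\delta^2m .
\end{equation}
Below, $\E$ and $\|\cdot\|$ refer to a fresh context and the predictor's own randomness, with $\gamma$ and $p$ fixed. Expectation over $(\gamma,p)$ is written $\mathbf E$.

Since $\err_f(p_0)\le\eta/2$, every successful output satisfies
\begin{equation}\label{eq:close}
\|f(p(x))-f(p_0(x))\|\le2\eta\qquad\text{for all }f\in\Fs .
\end{equation}
This condition does not involve $\gamma$. Replacing the output by $p_0$ whenever it fails, we may assume that it always holds.

\emph{Step 2: removing the directions in which the predictor moved.}
Write $G\phi_\mu(p(x))=v_x(u_x+\xi)$. By Cauchy--Schwarz and \eqref{eq:close},
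\[
\E|\xi|\le\big(\E|\phi_\mu(p(x)-p_0(x))|^2\big)^{1/2}\big(\E v_x^{-2}\big)^{1/2}\le8\eta/\rho=\delta^2 .
\]
Let $\bar\xi=\xi\one[|\xi|\le1]$. Then $\Pr[\xi\ne\bar\xi]\le\delta^2$ and $\E|\bar\xi|^2\le\delta^2$. Let $J$ project onto the eigenspaces of $\E\bar\xi\bar\xi^\top$ with eigenvalue at most $1/m$. Then $I-J$ has rank at most $\delta^2m$. Define
\[
\zeta=J\bar\xi-(I-J)u_x,\qquad
H=\E\zeta\zeta^\top\preceq2J\,\E[\bar\xi\bar\xi^\top]\,J+\tfrac2m(I-J).
\]
It follows that $H\preceq(2/m)I$ and $\Tr H\le4\delta^2$.

The matrix $H$ depends only on $p$. If $h_i$ are its eigenvalues and $\tilde\gamma$ is an independent standard Gaussian vector, then
\[
\log\E_{\tilde\gamma}\exp\big(\tfrac m8\tilde\gamma^\top H\tilde\gamma\big)=-\tfrac12\sum_i\log(1-mh_i/4)\le\tfrac m4\Tr H\le\delta^2m .
\]
Lemma~\ref{lem:dv} and \eqref{eq:info} now give $\mathbf E[\gamma^\top H\gamma]\le16\delta^2$.

\emph{Step 3: the test.}
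For every vector $z$, the functional $q\mapsto\ip{z,G\phi_\mu(q)}$ is integration against a member of $\operatorname{span}\Fs$. Apply \eqref{eq:test} to $f_*$ and this function, with $z=J(\gamma+\gamma')$, and average over an independent standard Gaussian vector $\gamma'$. Writing $w=J(u_x+\xi)$, the average of the sign is $\tilde s=\Psi(\ip{\gamma,w}/|w|)$, or $\tilde s=1$ if $w=0$. Put $b=f_*(p(x))-f_*(p_0(x))$. Since $\|b\|\le2\eta$ and $1\le\Delta_*\le2$,
\begin{equation}\label{eq:threeterms}
\dec(p)\ge\E\big[\tilde s\,(\tfrac{\eta\Delta_*}4s-b)\big]\ge\tfrac\eta4\E s^2-|\E[sb]|-\tfrac52\eta\|\tilde s-s\| .
\end{equation}

\emph{Step 4: bounding the three terms.}
When $\xi=\bar\xi$ we have $w=u_x+\zeta$, and we claim that $|\tilde s-s|\le|\ip{\gamma,\zeta}|+4|\zeta|$. This is trivial if $|\zeta|\ge1/2$. Otherwise $|w|\ge1/2$ and $\big||w|-1\big|\le|\zeta|$. Because $|t\Psi'(t)|\le1/2$, the map $r\mapsto\Psi(t/r)$ is $1$-Lipschitz on $r\ge1/2$ for every $t$. The function $\Psi$ is also $1$-Lipschitz, and the claim follows. Therefore
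\[
\mathbf E\|\tilde s-s\|^2\le4\delta^2+2\,\mathbf E[\gamma^\top H\gamma]+32\,\mathbf E\Tr H\le164\delta^2,
\qquad\text{so}\qquad\mathbf E\|\tilde s-s\|\le13\delta .
\]

For fixed $p$, the function $Z(\gamma)=\E[\Psi(\ip{\gamma,u_x})\,b]$ is odd. It is $2\eta/\sqrt m$-Lipschitz, by Cauchy--Schwarz and $\E u_xu_x^\top\preceq I/m$. Gaussian concentration gives $\E_{\tilde\gamma}e^{\theta|Z(\tilde\gamma)|}\le2e^{2\theta^2\eta^2/m}$. Apply Lemma~\ref{lem:dv} with $\theta=\delta m/\eta$. Since $\log2\le\delta^2m$, we get $\mathbf E|\E[sb]|\le4\eta\delta$.

The two subtracted terms in \eqref{eq:threeterms} thus have total mean at most $37\eta\delta$. With probability at least $3/4$, their sum is at most $148\eta\delta\le\eta/1024$.

Finally, for each fixed $x$ the variable $s$ is uniform on $[-1,1]$. By Markov's inequality, with probability at least $3/4$ over $\gamma$ we have $\Pr_x[|s|\le1/8]\le1/2$, and hence $\E s^2\ge1/128$. So with probability at least $1/2$,
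\[
\dec(p)\ge\eta/512-\eta/1024=2\eps .
\]
This contradicts success with probability $2/3$ for every $\gamma$.
\end{proof}

\subsection{Bins Are Necessary for Probability Forecasts}

\begin{theorem}\label{thm:lowerplus}
For every universal $\Fs$, every $K\ge2$ and every $\eps\le c$, we have $n^+(\eps)\ge c\sqrt{B(C\eps^{1/3})}$.
\end{theorem}

Call outcomes $y_1,\dots,y_N$ \emph{$\kappa$-isolated} if there are a $\mu$ and disjoint closed sets $A_1,\dots,A_N\subseteq\Ys$ such that
\[
q\in\Delta(\Ys),\quad|\phi_\mu(q)-\phi_\mu(y_i)|\le\kappa\quad\Longrightarrow\quad q(A_i)\ge3/4 .
\]

\begin{lemma}\label{lem:isolated}
If $\Fs$ is universal and there are $N$ outcomes that are $\kappa$-isolated, where $\kappa\le1$, then $n^+(\eps)\ge cN/\eps$ for $\eps\le c\kappa$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test} we may assume $N\ge10^4$. Let $\theta=8\eps\le\kappa/320$, and suppose an algorithm succeeds with $n\le10^{-4}N/\theta$ samples. Draw $\sigma\in\{\pm1\}^N$ uniformly. The context $i$ is uniform on $\{1,\dots,N\}$. With probability $1-\theta$ the outcome is $y_i$. Otherwise the sample is \emph{revealing}, and its outcome is $y_+$ or $y_-$ according to $\sigma_i$. Let
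\[
p_0(i)=(1-\theta)\delta_{y_i}+\tfrac\theta2(\delta_{y_+}+\delta_{y_-}).
\]
Then $\err_f(p_0)\le\theta$. As in \eqref{eq:close}, we may assume that every output satisfies $\|f(p(i))-f(p_0(i))\|\le3\theta$ for all $f$. Hence $\E|\phi_\mu(p(i))-\phi_\mu(y_i)|^2\le25\theta^2$, and $p(i)$ gives mass at least $3/4$ to $A_i$ except with probability $25\theta^2/\kappa^2$.

Some continuous function into $[-1,1]$ equals $\sigma_i$ on each $A_i$. Choose $g\in\operatorname{span}\Fs$ within uniform distance $1/4$ of it. Then $\sigma_ig(q)>0$ whenever $q(A_i)\ge3/4$, so $\|\sgn(g(p(i)))-\sigma_i\|\le10\theta/\kappa$. With $b=f_*(p(i))-f_*(p_0(i))$, inequality \eqref{eq:test} gives
\[
\dec(p)\ge\tfrac\theta2-|\E[\sigma_ib]|-\tfrac{10\theta}{\kappa}\cdot4\theta\ge\tfrac{3\theta}8-|\E[\sigma_ib]| .
\]
Condition on the data, on which samples were revealing, and on the algorithm's coins. The signs of the unrevealed contexts remain independent and uniform, so their contribution to $\E[\sigma_ib]$ has standard deviation at most $3\theta/\sqrt N$. If $r$ contexts were revealed, they contribute at most $3\theta\sqrt{r/N}$, and $r$ has mean at most $\theta n$. So $|\E[\sigma_ib]|$ has mean at most $\theta/16$. With probability at least $1/2$ we get $\dec(p)\ge\theta/4=2\eps$, a contradiction.
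\end{proof}

\begin{lemma}\label{lem:farthest}
For $\rho\le1$, there are at least $V(\rho)$ outcomes that are $\rho^3/256$-isolated.
\end{lemma}
\begin{proof}
Take a $\mu$ that requires $V(\rho)$ points, and write $\phi=\phi_\mu$. Let $\Ys'$ consist of the outcomes that maximize $|\phi(y)|^2+\ip{v,\phi(y)}$ over $\Ys$ for some $v$ with $|v|\le2/\rho$.

For a unit vector $z$, a maximizer $y'$ for $v=2z/\rho$ satisfies $\ip{z,\phi(y)-\phi(y')}\le\rho/2$ for all $y$. By separation, each point of $\phi(\Ys)$ is within $\rho/2$ of the convex hull of $\phi(\Ys')$. Choose a maximal set $y_1,\dots,y_N\in\Ys'$ whose images are more than $\rho/2$ apart. Each point of $\phi(\Ys)$ is within $\rho$ of the convex hull of these images, so $N\ge V(\rho)$.

The closed sets $A_i=\{y:|\phi(y)-\phi(y_i)|\le\rho/4\}$ are disjoint. Let $v$ be the vector associated with $y_i$, and let $q\in\Delta(\Ys)$ satisfy $|\phi(q)-\phi(y_i)|\le\kappa$. Averaging the maximality of $y_i$ over $q$ gives
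\[
\E_{y\sim q}|\phi(y)-\phi(y_i)|^2\le-\ip{v+2\phi(y_i),\,\phi(q)-\phi(y_i)}\le4\kappa/\rho .
\]
For $\kappa=\rho^3/256$, Markov's inequality gives $q(A_i)\ge3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerplus}]
Take $\rho=C\eps^{1/3}\le1$. Lemmas~\ref{lem:isolated}, \ref{lem:farthest} and~\ref{lem:dual}(b) give $n^+(\eps)\ge cV(\rho)/\eps\ge c(\rho/\eps)\sqrt{B(8\rho)}$.
\end{proof}

\section{Learning a Prediction Space}

Good features depend on the outcome distribution, which is unknown. In this section we learn a low-dimensional set of forecasts that can stand in for the outcomes.

\begin{definition}[Prediction Space]
A prediction space of dimension $M$ consists of signed measures $\mathsf b_1,\dots,\mathsf b_M$ and a nonempty compact convex subset $\Cs$ of the unit ball of $\R^M$, such that $w_f:=(f(\mathsf b_j))_{j\le M}$ satisfies $|w_f|\le\sqrt{2M}$ for all $f\in\Fs$. We identify $u\in\Cs$ with $\sum_ju_j\mathsf b_j$, so that $f(u)=\ip{w_f,u}$.
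\end{definition}

We treat two cases together, for $\rho\le1/2$:
\begin{equation}\label{eq:cases}
\begin{array}{lll}
\text{signed case:}&M=W(\rho),&N=\lceil M\rho^{-2}\log^2(M/\rho)\rceil;\\[2pt]
\text{probability case:}&M=B(\rho),&N=\lceil M^2\rho^{-2}\log^2(M/\rho)\rceil.
\end{array}
\end{equation}

\begin{theorem}\label{thm:space}
From $N$ i.i.d.\ draws from an unknown finitely supported $P$, one can construct a prediction space $\Cs$ of dimension $M$ and a map $f\mapsto f^\circ$ from $\Fs$ to itself with the following properties. The map takes at most $(3/\rho)^M$ values, $0^\circ=0$, and
\[
\Gamma:=\sup_\mu\E_{y\sim P}\dist(\phi_\mu(y),\phi_\mu(\Cs))^2+\sup_{f\in\Fs}\|f-f^\circ\|_P^2
\qquad\text{satisfies}\qquad\E\Gamma\le C\rho^2 .
\]
In the probability case, $\Cs$ consists of probability distributions.
\end{theorem}

The proof uses a one-sided uniform convergence bound, proved in Appendix~\ref{app:uc}. Let $\Gs_1$ be the class of functions $y\mapsto\dist(\phi_\mu(y),E)$, over all $\mu$ and all subspaces $E$ of $L_2(\mu)$. Define $\Gs_2$ in the same way, with $E$ the convex hull of $M$ points in the unit ball. Let $S$ be the empirical distribution of the sample.

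\begin{lemma}\label{lem:uc}
We have $\E\sup_{g\in\Gs}(\|g\|_P^2-12\|g\|_S^2)\le C\rho^2$ for $\Gs=\Gs_1$ in both cases of \eqref{eq:cases}, and for $\Gs=\Gs_2$ in the probability case.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Since $M\ge W(\rho)$, there is an orthogonal projection $\Pi$ of $L_2(S)$, of rank at most $M$, with $\|f-\Pi f\|_S\le\rho$ on $\Fs$. A maximal $\rho$-separated subset of $\Pi\Fs$ containing $0$ has at most $(3/\rho)^M$ elements. Choosing preimages gives a map with $\|f-f^\circ\|_S\le3\rho$. As $(f-f^\circ)/2\in\Fs$, its absolute value belongs to $\Gs_1$. Lemma~\ref{lem:uc} therefore bounds the second term of $\Gamma$.

In the probability case, let $\Cs$ be the simplex on the $M$ outcomes that the definition of $B(\rho)$ provides for $S$. The first term of $\Gamma$, computed under $S$, is at most $\rho^2$. Apply Lemma~\ref{lem:uc} to $\Gs_2$.

In the signed case, let $e_j$ be an orthonormal basis of the range of $\Pi$, and let $U$ be the span of the measures $e_j\,dS$. At a sample point $y$, the measure $u=\sum_je_j(y)\,e_j\,dS$ satisfies $f(u)=(\Pi f)(y)$. So $\E_S\dist(\phi_\mu(y),\phi_\mu(U))^2\le\rho^2$ for all $\mu$, and Lemma~\ref{lem:uc} gives
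\[
\E\sup_\mu\E_P\dist(\phi_\mu(y),\phi_\mu(U))^2\le C\rho^2 .
\]
It remains to choose coordinates. Passing to a complement, we may assume that no nonzero element of $U$ annihilates $\Fs$. By Lemma~\ref{lem:kw}, there are a distribution $\mu_0$ and a basis of $U$, orthonormal under $\phi_{\mu_0}$, on which the squared values of each $f\in\Fs$ sum to at most $M$. Multiply this basis by $\sqrt2$, pad it with zeros, and let $\Cs$ be the unit ball. Then $\Cs$ represents $\{u\in U:|\phi_{\mu_0}(u)|^2\le2\}$.

Given $\mu$ and $y$, put $\mu'=(\mu+\mu_0)/2$ and choose $u\in U$ so that $\phi_{\mu'}(u)$ is the projection of $\phi_{\mu'}(y)$ onto $\phi_{\mu'}(U)$. Then $|\phi_{\mu'}(u)|\le1$, so $u\in\Cs$. Also $|\phi_\mu(y)-\phi_\mu(u)|^2\le2\dist(\phi_{\mu'}(y),\phi_{\mu'}(U))^2$, which bounds the first term of $\Gamma$.
\end{proof}

\section{Algorithms of Decision Calibration for General Loss Classes}

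\begin{theorem}\label{thm:upper}
For every $\Fs$, every $K\ge2$ and every $\eps\le1$, with $\rho=c\eps/\sqrt K$,
\[
n^\pm(\eps)\le C\,\frac{K^2W(\rho)}{\eps^2}\log^2\frac{KW(\rho)}{\eps},\qquad
n^+(\eps)\le C\,\frac{K^2B(\rho)^2}{\eps^2}\log^2\frac{KB(\rho)}{\eps}.
\]
\end{theorem}

The theorem follows from the next proposition by Markov's inequality.

\begin{proposition}\label{prop:main}
Let $\rho\le1/(2\sqrt K)$, take $M,N$ from either case of \eqref{eq:cases}, and let $n=\lceil KM\rho^{-2}\log^2(KM/\rho)\rceil$. There is an algorithm that uses $N+n$ samples and returns a prediction space $\Cs$ of dimension $M$ and a randomized predictor with values in $\Cs$ such that, for every $\Ds$,
\begin{equation}\label{eq:risk}
\E\big[\dec(p)/\sqrt K+\exc(p)\big]\le C\rho .
\end{equation}
In the probability case, $\Cs$ consists of probability distributions.
\end{proposition}

\subsection{A Sample-Optimal Algorithm}\label{sec:alg}

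\paragraph{Reduction to finite spaces.}
By equicontinuity, we can round $y$ to a point $\tilde y$ in a finite set $\Ys_0$ so that $|f(y)-f(\tilde y)|\le\rho$ for all $f$. We can then round $p_0(x)$ to a point $\tilde x$ in a finite subset of $\Delta(\Ys_0)$ so that $|f(p_0(x))-f(\tilde x)|\le2\rho$. We solve the problem for the pairs $(\tilde x,\tilde y)$, with the identity as initial predictor.

Conditioning on $x$ instead of $\tilde x$ adds the same nonnegative constant to both squared errors, which cannot increase $\exc$. By the triangle inequality, undoing the rounding then adds at most $4\rho$ to $\exc$ and at most $\rho$ to $\dec$. So we may assume that $\Ds$ is supported on a known finite set.

\paragraph{Reduction to a known prior.}
Consider a fixed predictor whose loss estimates are bounded by $\sqrt{2M}$. Both $\dec(p)$ and
\[
\err_f(p)^2=\E(f(p(x))-f(y))^2-\min_{g:\Xs\to[-1,1]}\E(g(x)-f(y))^2
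\]
are $CM$-Lipschitz in $\Ds$ under total variation. The law of the sample is Lipschitz in $\Ds$ as well. Hence the left side of \eqref{eq:risk} is bounded and uniformly continuous in $\Ds$, uniformly over algorithms. By Lemma~\ref{lem:minimax}, it suffices to prove \eqref{eq:risk} when $\Ds$ is drawn from a known, finitely supported prior and the expectation includes this draw. Algorithm~\ref{alg:bayes} does this.

\begin{algorithm}[ht]
\caption{Post-processing under a known prior}\label{alg:bayes}
\begin{algorithmic}[1]
\STATE Let $P$ be the equal mixture of the law of $y$ and $\E_xp_0(x)$. Convert $N$ samples into $N$ draws from $P$, and obtain $\Cs$ and $f\mapsto f^\circ$ from Theorem~\ref{thm:space}.
\FOR{$t=1,\dots,n$}
\STATE Let $\Ds_t$ and $\Gamma_t$ be the posterior means of $\Ds$ and $\Gamma$. Let $q_t(x)$ be the law of $y$ given $x$ under $\Ds_t$.
\STATE Choose $T_t:\Ys_0\to\Cs$ with $\|f(T_t(y))-f(y)\|_{\Ds_t}^2\le2\Gamma_t+\rho^2$ for all $f\in\Fs$.
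\STATE Define $p_t(x)=(1-\alpha)\,\E_{y\sim q_t(x)}T_t(y)+\alpha\xi$, where $\alpha=\rho/\sqrt{8M}$ and $\xi$ is a fresh uniform point of $\Cs$.
\STATE Observe a new sample $(x_t,y_t)$.
\ENDFOR
\RETURN the predictor $p$ that draws $t$ uniformly and reports $p_t(x)$.
\end{algorithmic}
\end{algorithm}

Line 4 is feasible. The law of $y$ is at most $2P$, so $\E_{\Ds_t}\dist(\phi_\mu(y),\phi_\mu(\Cs))^2\le2\Gamma_t$ for every $\mu$. Lemma~\ref{lem:minimax} gives a random map that meets the bound in expectation for every $f$, and by convexity its mean meets the bound. In line 5, uniform means uniform within the affine hull of $\Cs$. Conditional laws on null events are chosen arbitrarily.

For a function $h(x,y,u)$, define its real and posterior averages by
\[
\sR[h]=\frac1n\sum_t\E_{(x,y)\sim\Ds,\,\xi}\,h(x,y,p_t(x)),\qquad
\sQ[h]=\frac1n\sum_t\E_{(x,y)\sim\Ds_t,\,\xi}\,h(x,y,p_t(x)).
\]
Both are random, since they depend on $\Ds$ and the data. The output $p$ is evaluated under $\sR$. Inside $\sQ$, we write $q$ for $q_t(x)$. Put $\omega^2=\frac4n\sum_t(\Gamma_t+\rho^2)$, so that $\E\omega^2\le C\rho^2$. The perturbation in line 5 changes each $f(u)$ by at most $\rho$. Jensen's inequality therefore gives, for all $f\in\Fs$,
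\begin{equation}\label{eq:post}
\|f(u)-f(q)\|_\sQ\le\omega,\qquad\|f(q)-f^\circ(q)\|_\sQ\le\omega .
\end{equation}
The next lemma carries such bounds from $\sQ$ to $\sR$, even for a test chosen after seeing $\Ds$ and the data.

\begin{lemma}[Transfer]\label{lem:transfer}
Let a family of functions $h_\theta(x,y,u)\in[-1,1]$ and a distribution $\nu$ over $\theta$ be determined after line 1. Let $\hat\nu$ be a distribution that may depend on $\Ds$ and all the data, with $\KL(\hat\nu\|\nu)\le\kappa$, and draw $\theta\sim\hat\nu$. For $0<\lambda\le1$,
\begin{equation}\label{eq:transfer}
\E(\sR-\sQ)[h_\theta]\le\lambda\,\E(\sR+\sQ)[h_\theta^2]+\frac{2\kappa}{\lambda n}.
\end{equation}
If every $h_\theta$ is nonnegative, then
\begin{equation}\label{eq:transferpos}
\E\,\sR[h_\theta]\le3\,\E\,\sQ[h_\theta]+8\kappa/n .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $\theta$, let $H=\sum_t\E_\xi h_\theta(x_t,y_t,p_t(x_t))$. Given the past data and $\Ds$, the sample $(x_t,y_t)$ has law $\Ds$. Given the past data alone, it has law $\Ds_t$. Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, round by round under each of the two conditionings. This shows that
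\[
\exp\big(\lambda n\sR[h_\theta]-\lambda H-\lambda^2n\sR[h_\theta^2]\big)
\quad\text{and}\quad
\exp\big(\lambda H-\lambda n\sQ[h_\theta]-\lambda^2n\sQ[h_\theta^2]\big)
\]
both have expectation at most $1$, conditionally on line 1. By Lemma~\ref{lem:dv} and Jensen's inequality, each exponent has expectation at most $\kappa$ when $\theta\sim\hat\nu$. Adding the two gives \eqref{eq:transfer}. For \eqref{eq:transferpos}, take $\lambda=1/2$ and use $h_\theta^2\le h_\theta$.
\end{proof}

For a finite family we take $\nu$ uniform and $\hat\nu$ a point mass, so $\kappa$ is the logarithm of the size of the family. Our first application instead uses Gaussian distributions, to control estimates outside $[-1,1]$.

\begin{lemma}[Large Estimates]\label{lem:overflow}
Let $\Omega=\max_{f\in\Fs}\sR[(|f(u)|-1)_+^2]$. Then $\E\Omega\le C\rho^2$.
\end{lemma}
\begin{proof}
Let $f$ attain the maximum, and put $o=(|f(u)|-1)_+$. Since $|f(q)|\le1$, \eqref{eq:post} gives $\sQ[o^2]\le\omega^2$. Let $r$ range over the numbers $2^j\rho\le\sqrt{2M}$ with $j\ge0$. Then
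\begin{equation}\label{eq:dyadic}
o^2\le9\rho^2+36\sum_rr^2\one[o>3r],\qquad\sum_rr^2\one[o>r]\le\tfrac43o^2 .
\end{equation}
Set $L^2=2\log(2M/\rho^2)$. For each $r$, take
\[
h_\theta=\one[|\ip{\theta,u}|>1+2r],\qquad\nu=\mathcal N(0,(r/L)^2I),\qquad\hat\nu=\mathcal N(w_f,(r/L)^2I).
\]
Then $\KL(\hat\nu\|\nu)\le ML^2/r^2$. Since $|u|\le1$, the event $|\ip{\theta-w_f,u}|>r$ has probability at most $\rho^2/M$ under $\hat\nu$. Hence
\[
\tfrac12\one[o>3r]\le\E_{\theta\sim\hat\nu}h_\theta\le\one[o>r]+\rho^2/M .
\]
By \eqref{eq:transferpos},
\[
r^2\,\E\,\sR[\one[o>3r]]\le6r^2\,\E\,\sQ[\one[o>r]]+6r^2\rho^2/M+16ML^2/n .
\]
The last term does not grow with $r$. There are at most $C\log(M/\rho)$ scales, and $\sum_rr^2\le3M$. Summing and using \eqref{eq:dyadic} proves the lemma.
\end{proof}

Round $w_f$ to a point $\hat w_f$ of a fixed $\rho$-net of the ball of radius $\sqrt{2M}$, with $\hat w_0=0$. Let $\hat f(u)$ be $\ip{\hat w_f,u}$ clipped to $[-1,1]$. The pair $(f^\circ,\hat f)$ takes at most $e^{\kappa_0}$ values, where $\kappa_0\le CM\log(M/\rho)$. For all $f\in\Fs$,
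\begin{gather}
\|\hat f(u)-f^\circ(q)\|_\sQ\le3\omega,\label{eq:approxQ}\\
\|\hat f(u)-f(u)\|_\sR\le\rho+\sqrt\Omega,\qquad
\|(f-f^\circ)(y)\|_\sR\le\sqrt{2\Gamma},\qquad
\|(f-f^\circ)(p_0(x))\|_\sR\le\sqrt{2\Gamma}.\label{eq:approxR}
\end{gather}
Here \eqref{eq:approxQ} follows from \eqref{eq:post}. The last two bounds follow from the choice of $P$ and Jensen's inequality.

\begin{lemma}[Accuracy]\label{lem:accuracy}
$\E\exc(p)\le C\rho$.
\end{lemma}
\begin{proof}
For $f\in\Fs$, write
\[
a=\hat f(u),\qquad b=f^\circ(p_0(x)),\qquad v=f^\circ(y),\qquad D_f=(a-v)^2-(b-v)^2 .
\]
Then $|D_f|\le4$ and $|D_f|\le4|a-b|$. Choose $f$ to maximize $\sR[D_f]$. The maximum is nonnegative because $D_0=0$. With $\bar v=f^\circ(q)$, \eqref{eq:approxQ} gives
\[
\sQ[D_f]=\sQ[(a-\bar v)^2-(b-\bar v)^2]\le2\sQ[(a-\bar v)^2]-\tfrac12\sQ[(a-b)^2]\le18\omega^2-\tfrac12\sQ[(a-b)^2].
\]
Apply \eqref{eq:transfer} to $D_f/4$ with $\lambda=1/32$, and then \eqref{eq:transferpos} to $(a-b)^2/4$:
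\[
\E(\sR-\sQ)[D_f]\le\tfrac18\E(\sR+\sQ)[(a-b)^2]+C\kappa_0/n\le\tfrac12\E\,\sQ[(a-b)^2]+C\kappa_0/n .
\]
The terms in $(a-b)^2$ cancel, leaving $\E\max_f\sR[D_f]\le C\rho^2$.

Now take any $f$, and put $v^*=\E_\Ds[f^\circ(y)\mid x]$. Then $\sR[D_f]=\|a-v^*\|_\sR^2-\|b-v^*\|_\sR^2$. The triangle inequality and \eqref{eq:approxR} give
\[
\exc(p)\le\big(\max_f\sR[D_f]\big)^{1/2}+\rho+\sqrt\Omega+3\sqrt{2\Gamma}.
\]
Taking expectations finishes the proof.
\end{proof}

\begin{lemma}[Calibration]\label{lem:calibration}
$\E\dec(p)\le C\sqrt K\rho$.
\end{lemma}
\begin{proof}
We first approximate the decision rules by a finite family. On $\Cs$, a rule $k_{\ell'}$ is determined by fewer than $K^2$ comparisons of the form $\one[\ip{w,u}\le0]$. Put $|w|_\Cs=\max_{u\in\Cs}|\ip{w,u}|$. A comparison with $|w|_\Cs=0$ is constant. Normalize each of the others to $|w|_\Cs=1$, and round it to a $\zeta$-net in this seminorm, where $\zeta=\rho\alpha/(4MK^2)$. The net has at most $(3/\zeta)^M$ elements. The rounded comparisons define a rule $\hat k$, which plays action $1$ if no action wins all its comparisons.

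Rounding changes a comparison only if $|\ip{w,u}|\le\zeta$. This never happens if the range of $\ip{w,\cdot}$ on $\Cs$ has length less than $1/2$. Otherwise $\ip{w,\xi}$ has density at most $2M$ by Lemma~\ref{lem:density}, so it happens with probability at most $4M\zeta/\alpha$ over $\xi$. Hence $\sR[\one[\hat k\ne k_{\ell'}]]\le\rho$.

For $\ell=(f_1,\dots,f_K)$, define $h=\frac12(f_a^\circ(y)-\hat f_a(u))$ with $a=\hat k(u)$. The number of such tests has logarithm $\kappa\le CK^2M\log(KM/\rho)$. For any random index $a$ we have $\E|Z_a|\le\sqrt K\max_j\|Z_j\|$. Combining this with \eqref{eq:approxQ}, \eqref{eq:approxR} and the symmetry of $\Fs$,
\[
\sQ[h]\le\tfrac32\sqrt K\omega,\qquad
\dec(p)\le2\max_h\sR[h]+4\rho+\sqrt K\big(\rho+\sqrt\Omega+\sqrt{2\Gamma}\big).
\]
Finally, \eqref{eq:transfer} with $\lambda=\sqrt K\rho$ gives $\E\max_h\sR[h]\le\frac32\sqrt K\,\E\omega+2\lambda+2\kappa/(\lambda n)\le C\sqrt K\rho$.
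\end{proof}

Lemmas~\ref{lem:accuracy} and~\ref{lem:calibration} prove Proposition~\ref{prop:main}, and hence Theorem~\ref{thm:upper}.

\subsection{Deterministic Predictors}\label{sec:det}

Proposition~\ref{prop:main} can also be used to learn a feature map. Ordinary patching in that feature space then gives a deterministic predictor.

\begin{theorem}\label{thm:det}
Let $\rho=c\eps/\sqrt K$. With $\poly(K,W(\rho),1/\eps)$ samples, one can return a deterministic predictor with $\dec(p)\le\eps$ and $\exc(p)\le\eps$, with probability at least $2/3$. With $B$ in place of $W$, the predictor can be taken to report probability distributions.
\end{theorem}
\begin{proof}
Let $P$ be as in line 1 of Algorithm~\ref{alg:bayes}. Apply Proposition~\ref{prop:main} to the pairs $(y,y)$ with $y\sim P$ and the initial predictor $y\mapsto\delta_y$, which has zero error. Let $T(y)\in\Cs$ be the mean forecast of the output. By Jensen's and Markov's inequalities, with probability at least $0.9$,
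\begin{equation}\label{eq:encoder}
\|f(T(y))-f(y)\|_P\le C\rho\qquad\text{for all }f\in\Fs .
\end{equation}
Put $z=T(y)$, $z_0(x)=\E_{y\sim p_0(x)}T(y)$ and $\tau=\rho^2/(KM^2)$, and start from $p=z_0$.

In each round, the tests $h(x)$ are the coordinates of $z_0(x)$, the coordinates of $p(x)$, and the indicators $\one[k_\ell(p(x))=a]$. The indicators are intersections of $K-1$ halfspaces in $\R^M$, so they have VC dimension $O(KM\log K)$. A fresh sample of size $\poly(K,M,1/\tau)$ therefore gives estimates $\hat G_h$ within $\tau$ of all the vectors $G_h=\E[h(x)(z-p(x))]$, except with probability $\tau^2/30$. If some $|\hat G_h|>3\tau$, replace $p(x)$ by the projection of $p(x)+h(x)\hat G_h$ onto $\Cs$. Otherwise stop.

Each update lowers $\E|z-p(x)|^2\le4$ by at least $|G_h|^2-|G_h-\hat G_h|^2\ge3\tau^2$. So there are at most $3/\tau^2$ rounds, and at the end $|G_h|\le4\tau$ for all tests. With \eqref{eq:encoder}, this gives $\dec(p)\le4K\sqrt{2M}\tau+C\sqrt K\rho$. For $w=w_f$, the coordinate tests give
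\[
\E\ip{w,p-z}^2-\E\ip{w,z_0-z}^2\le2\,\E[\ip{w,p-z_0}\ip{w,p-z}]\le32M^{3/2}\tau\le32\rho^2 .
\]
The left side is unchanged if $z$ is replaced by $\E[z\mid x]$. Taking square roots and using \eqref{eq:encoder} with Jensen's inequality gives $\exc(p)\le C\rho$.
\end{proof}

\section{Sample Complexity of Specific Loss Classes}\label{sec:examples}

In this section $K$ is fixed and $\eps$ is small.

\begin{corollary}[RKHS Losses]
For the unit ball of the RKHS of any continuous kernel bounded by $1$, we have $n^\pm(\eps)=\tilde O(\eps^{-4})$ and $n^+(\eps)\le\exp(O(\eps^{-2}))$. For the kernel $\exp(\ip{y,y'}-1)$ on the unit ball of $\R^d$ with $d\ge\eps^{-2}$, we have $n^\pm(\eps)=\Omega(\eps^{-4})$ and $n^+(\eps)\ge\exp(\Omega(\eps^{-2}))$.
\end{corollary}

Up to normalization, this is the kernel that \citet{tang2025} use for Cobb--Douglas losses.

\begin{proof}
The second moment of the kernel feature map has trace at most $1$. Its top $m$ eigenvectors therefore approximate every $f\in\Fs$ with mean square error at most $1/m$, so $W(\rho)\le\lceil\rho^{-2}\rceil$. Lemma~\ref{lem:sudakov} gives $V(\rho)\le e^{C/\rho^2}$, and Lemma~\ref{lem:dual}(b) gives a bound of the same form for $B$. Now apply Theorem~\ref{thm:upper}.

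For the exponential kernel, $\Fs$ contains $\ip{r,y}/\sqrt e$ for all $|r|\le1$. Its span contains all polynomials, so it is universal. Let $k\le d$. Under the uniform distribution on $k$ standard basis vectors, these linear functions fill a $k$-dimensional ball of radius $1/\sqrt{ek}$. Thus $W(\rho)\ge k$ for $\rho<1/\sqrt{ek}$, and Theorem~\ref{thm:lower} gives the first lower bound.

For the second, choose $e^{\Omega(k)}$ unit vectors $y_i$ in the first $k$ coordinates, at pairwise distances greater than $1$. Let $\mu$ be uniform on the first $k$ coordinate functions, each divided by $\sqrt e$. For $q\in\Delta(\Ys)$,
\[
\E_{y\sim q}|y-y_i|^2\le2\ip{y_i,\,y_i-\E_qy}\le2\sqrt{ek}\,|\phi_\mu(q)-\phi_\mu(y_i)| .
\]
Taking $A_i$ to be the ball of radius $1/2$ around $y_i$ shows that these outcomes are $1/(32\sqrt{ek})$-isolated. Apply Lemma~\ref{lem:isolated} with $k=\lfloor c/\eps^2\rfloor$.
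\end{proof}

\begin{corollary}\label{cor:examples}
The following bounds hold.
\begin{enumerate}
\item[(a)] For the linear functions on $[-1,1]^d$ whose coefficients have $\ell_1$ norm at most $1$, $n^\pm(\eps)=\tilde\Theta(d/\eps^2)$.
\item[(b)] For the functions $[0,1]^d\to[-1,1]$ that are $1$-Lipschitz in $\ell_\infty$, with $d$ fixed, $n^\pm(\eps)=\tilde\Theta(\eps^{-d-2})$.
\item[(c)] For the closed convex hull of $\{\pm\frac12(\ip{w,y}-t)_+:|w|\le1,\ |t|\le1\}$ on the unit ball of $\R^d$, $n^\pm(\eps)\ge\exp(\Omega(\min\{d,\eps^{-1/2}\}))$.
\end{enumerate}
\end{corollary}
\begin{proof}
We bound $W$ and apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. Suppose $\Fs$ contains $J$ functions of norm $r$ that are orthogonal in some $L_2(P)$. Their squared projections onto an $m$-dimensional subspace sum to at most $mr^2$, so $W(r/2)\ge3J/4$.

(a) Clearly $W\le d$, and the coordinates are orthonormal on $\{\pm1\}^d$.

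(b) Rounding to a grid gives $W(\rho)\le\lceil1/\rho\rceil^d$. On a grid of $2^{jd}$ points with spacing $2^{-j}$, every function with values $\pm2^{-j-1}$ extends to a member of $\Fs$. The Walsh basis gives $W(2^{-j-2})\ge\frac34\,2^{jd}$.

(c) Let $k\le d$, and let $y=z/\sqrt k$ with $z$ uniform on $\{0,1\}^k$. For $A\subseteq\{1,\dots,k\}$, put $w=\one_A/\sqrt k$ and $j=\sum_{i\in A}z_i=k\ip{w,y}$. Then
\[
(-1)^j=1-2j+4\sum_{i=1}^{k-1}(-1)^{i+1}(j-i)_+ .
\]
The constant $1$ lies in $2\Fs$, and each $(j-i)_+$ with $0\le i<k$ lies in $2k\Fs$. So all $2^k$ parities are restrictions of members of $8k^2\Fs$, and $W(1/(16k^2))\ge\frac34\,2^k$. Take $k=\min\{d,\lfloor c\eps^{-1/2}\rfloor\}$.
\end{proof}

\appendix
\section{Useful Lemmas}\label{app:tools}

\begin{lemma}[Minimax]\label{lem:minimax}
Let $R(s,\theta)$ be bounded, and suppose the set of $\theta$ is totally bounded under $\sup_s|R(s,\theta)-R(s,\theta')|$. Suppose every finitely supported distribution over $\theta$ admits an $s$ with $\E_\theta R(s,\theta)\le v$. Then for each $v'>v$, some finitely supported distribution over $s$ has $\E_sR(s,\theta)\le v'$ for all $\theta$.
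\end{lemma}
\begin{proof}
Restrict $\theta$ to a finite $(v'-v)/2$-net. The convex hull of the vectors $R(s,\cdot)$ contains a vector with all coordinates below $(v+v')/2$. Otherwise a separating hyperplane would give a distribution on the net that violates the hypothesis.
\end{proof}

\begin{lemma}[Donsker--Varadhan]\label{lem:dv}
$\E_{\hat\nu}Z\le\KL(\hat\nu\|\nu)+\log\E_\nu e^Z$. In particular, $\E Z(\gamma,p)\le I(\gamma;p)+\log\E e^{Z(\tilde\gamma,p)}$, where $\tilde\gamma$ is a copy of $\gamma$ independent of $p$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
If $\gamma$ is a standard Gaussian vector and $Z$ is $L$-Lipschitz with $\E Z(\gamma)=0$, then $\E e^{\theta Z(\gamma)}\le e^{\theta^2L^2/2}$. If $A_i$ are symmetric $M\times M$ matrices with $\sum_iA_i^2\preceq vI$ and $\sigma_i$ are independent uniform signs, then $\Pr[\lambda_{\max}(\sum_i\sigma_iA_i)\ge t]\le Me^{-t^2/(2v)}$ \citep{tropp2012}.
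\end{lemma}

\begin{lemma}[\citealp{kiefer1960}]\label{lem:kw}
A compact set that spans $\R^M$ carries a finitely supported distribution whose second moment $\Sigma$ is invertible and satisfies $w^\top\Sigma^{-1}w\le M$ for all $w$ in the set.
\end{lemma}

\begin{lemma}[Sudakov]\label{lem:sudakov}
For any distribution $\mu$ on the unit ball of a Hilbert space and any $\rho\le1$, every subset of the ball contains a $\rho$-net of size at most $e^{C/\rho^2}$ in the seminorm $(\E_{f\sim\mu}\ip{f,\cdot}^2)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:density}
Let $\xi$ be uniform on a convex body of dimension $M'\le M$. If the range of $\ip{w,\xi}$ has length $L>0$, then its density is at most $M/L$.
\end{lemma}
\begin{proof}
Scale so that $|w|=1$ within the affine hull. A section orthogonal to $w$ of volume $A$, joined to a maximizer and a minimizer of $\ip{w,\cdot}$, spans two cones of total volume $AL/M'$ inside the body.
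\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

(a) Take a $P$ for which $2k$ features do not suffice, and suppose that no $\mu$ has the stated property. The second moments of $\phi_\mu(y)$ in $L_2(\mu)$ and of $f\sim\mu$ in $L_2(P)$ have the same nonzero eigenvalues. So each $\mu$ admits a projection $\Pi$ of $L_2(P)$, of rank at most $k$, with $\E_\mu\ip{f,(I-\Pi)f}\le\rho^2/4$. Lemma~\ref{lem:minimax} gives an average $A$ of such projections with $\ip{f,(I-A)f}\le\rho^2/2$ for all $f\in\Fs$.

Let $\Pi'$ project onto the eigenspaces of $A$ with eigenvalue at least $1/2$. Its rank is at most $2k$, because $\Tr A\le k$. Also $I-\Pi'\preceq2(I-A)$. Thus $\|f-\Pi'f\|_P\le\rho$ on $\Fs$, a contradiction.

\medskip\noindent
(b) Write $V=V(\rho)$. A convex hull of $V$ points lies in a subspace of dimension at most $V$, so part (a) gives $W(2\rho)\le2V$. (This is trivial if $2\rho>1$.)

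Fix $P$, and write $Tf$ for the function $y\mapsto f(T(y))$. Each $\mu$ admits a map $T$ into the distributions on some $V$ outcomes with $\E_\mu\|Tf-f\|_P^2\le\rho^2$. By Lemma~\ref{lem:minimax} and Jensen's inequality, there is a random such map with $\|\E Tf-f\|_P\le2\rho$ for all $f$. Draw $s=\lceil2V/\rho^2\rceil$ independent copies $T_j$. Symmetrization gives
\[
\E\sup_f\Big\|\frac1s\sum_jT_jf-f\Big\|_P\le2\rho+2\,\E\sup_f\Big\|\frac1s\sum_j\sigma_jT_jf\Big\|_P .
\]
Condition on the $T_j$, and let $P'=\frac1s\sum_j\E_{y\sim P}T_j(y)$. By Jensen's inequality, $\frac1s\sum_j\|T_jh\|_P^2\le\|h\|_{P'}^2$ for every function $h$.

There are at most $2V$ orthonormal functions $e_i\in L_2(P')$ such that each $f\in\Fs$ can be written as $\sum_ir_ie_i+h$, with $|r|\le1$ and $\|h\|_{P'}\le2\rho$. The term $h$ contributes at most $2\rho$ to the last supremum. In expectation over the signs, the remaining part contributes at most
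\[
\Big(\sum_i\E_\sigma\Big\|\frac1s\sum_j\sigma_jT_je_i\Big\|_P^2\Big)^{1/2}\le\sqrt{2V/s}\le\rho .
\]
So some realization of $\frac1s\sum_jT_j$ has error at most $8\rho$. It uses at most $sV\le3V^2/\rho^2$ outcomes. \qed

\section{Uniform Convergence for Learning a Prediction Space}\label{app:uc}

We prove Lemma~\ref{lem:uc}. By Jensen's inequality, it suffices to bound $\E\sup_g(\|g\|_{S'}^2-12\|g\|_S^2)$, where $S'$ is an independent sample of size $N$. Condition on the $N$ unordered pairs formed by the two samples. The remaining randomness consists of independent signs, which decide the member of each pair that belongs to $S$.

Let $\bar S$ be the uniform distribution on all $2N$ points. Since $M\ge W(\rho)$, there is a feature vector $z(y)$, of dimension at most $M$ and with $\E_{\bar S}zz^\top=I$, that approximates $\Fs$ to error $\rho$ in $L_2(\bar S)$. The coefficient vectors have norm at most $1$. So for every $\mu$ we can write
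\begin{equation}\label{eq:lowrank}
\phi_\mu(y)=A_\mu z(y)+r_\mu(y),\qquad\Tr(A_\mu^\top A_\mu)\le1,\qquad\E_{\bar S}|r_\mu|^2\le\rho^2 .
\end{equation}

\paragraph{Subspaces.}
A function in $\Gs_1$ has the form $g=|J\phi_\mu(y)|\le1$ for an orthogonal projection $J$. By \eqref{eq:lowrank}, it differs by at most $|r_\mu|$ from $(z^\top Hz)^{1/2}$, where $H=A_\mu^\top JA_\mu\succeq0$ and $\Tr H\le1$.

Put $1/\tau=16\log(M/\rho^2)$. Let $\Lambda=I+\sum zz^\top$, where the sum is over the points of the pairs not yet deleted. While one of these points has $z^\top\Lambda^{-1}z>\tau$, delete its pair and update $\Lambda$. Each deletion multiplies $\det\Lambda$ by at most $1-\tau$. The determinant starts at no more than $(1+2N)^M$ and stays at least $1$. So the number of deletions is
\[
D\le M\log(1+2N)/\tau\le CN\rho^2 .
\]
This process does not depend on the signs.

Let $Z$ and $Z'$ be the sums of $zz^\top$ over the remaining points of $S$ and $S'$. The matrix $\Lambda^{-1/2}(Z'-Z)\Lambda^{-1/2}$ is a sum of fixed symmetric matrices with independent signs. Their squares sum to at most $2\tau I$, by $(A-A')^2\preceq2A^2+2A'^2$ and the stopping condition. By Lemma~\ref{lem:conc}, except with probability $Me^{-1/(16\tau)}=\rho^2$, we have $Z'-Z\preceq\Lambda/2$. Since $\Lambda=I+Z+Z'$, this says $Z'\preceq3Z+I$. On this event, for all $g\in\Gs_1$,
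\[
N\|g\|_{S'}^2\le D+2\Tr(HZ')+4N\rho^2\le D+2+6\Tr(HZ)+4N\rho^2\le D+2+12N\|g\|_S^2+28N\rho^2 .
\]
Off this event the supremum is at most $1$. This proves the bound for $\Gs_1$.

\paragraph{Convex hulls.}
By \eqref{eq:lowrank}, a function in $\Gs_2$ is within $\rho$, in $L_2(\bar S)$, of $\dist(A_\mu z(y),E)$. This function is determined by the columns of $A_\mu$ and the $M$ vertices of $E$. These are at most $2M$ vectors of norm at most $1$, which we may place isometrically in $\R^{2M}$. Round each to a $\rho/\sqrt M$-net of the unit ball, and truncate the resulting function at $2$. This gives a $3\rho$-cover $\Gs_0$ of $\Gs_2$ in $L_2(\bar S)$, with values in $[0,2]$ and $\log|\Gs_0|\le CM^2\log(M/\rho)$.

For $a,b\in[0,4]$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\frac12e^{(a-2b)/20}+\frac12e^{(b-2a)/20}\le1$. Multiplying over the pairs and summing over $\Gs_0$, we obtain
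\[
\E\max_{g_0\in\Gs_0}\big(\|g_0\|_{S'}^2-2\|g_0\|_S^2\big)\le20\log|\Gs_0|/N\le C\rho^2 .
\]
If $\|g-g_0\|_{\bar S}\le3\rho$, then $\|g\|_{S'}^2-8\|g\|_S^2\le2(\|g_0\|_{S'}^2-2\|g_0\|_S^2)+180\rho^2$. This proves the bound for $\Gs_2$. \qed

\section{Comparison with the Smooth Optimal Decision Rule}\label{app:smooth}

The following routine covering argument confirms that our accuracy requirement is not by itself the source of the lower bounds. Here $\dec$ is defined using the rule that plays $a$ with probability proportional to $e^{-\beta f_a(p(x))}$.

\begin{proposition}
Let $\rho=c\eps/((1+\beta)\sqrt K)$. Suppose every $f\in\Fs$ is within uniform distance $\rho$ of the convex hull of a finite set $\Gs\subseteq\Fs$ that contains $0$. Then $\poly(K,\beta,1/\eps)\log(2|\Gs|)$ samples suffice, under the smooth rule, to obtain a predictor into $\Delta(\Ys)$ with $\dec(p)\le\eps$ and $\exc(p)\le\eps$, with probability at least $2/3$.
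\end{proposition}
\begin{proof}
Use the two reductions of Section~\ref{sec:alg}, omit line 1 of the algorithm, and report $p_t=q_t$. For $f\in\Fs$, let $\tilde f$ be the average of $s=\lceil\rho^{-2}\rceil$ independent draws from a mixture on $\Gs$ that approximates $f$. Then $\E(f(q)-\tilde f(q))^2\le2\rho^2$ for every $q\in\Delta(\Ys)$. The smooth rule is $\sqrt2\beta$-Lipschitz from $\ell_2$ to $\ell_1$ \citep[Appendix B]{tang2025}. Averaging over $\tilde f$ shows that restricting the suprema in $\dec$ and $\exc$ to such averages lowers them by at most $C(1+\beta)\sqrt K\rho$.

There are at most $|\Gs|^s$ averages. Take $n=\lceil Ks\rho^{-2}\log(2|\Gs|)\rceil$. Every calibration test has $\sQ$-value zero, so \eqref{eq:transfer} with $\lambda=\rho$ bounds the expected restricted $\dec$ by $C\rho$. The proof of Lemma~\ref{lem:accuracy}, with $\hat f=f^\circ=\tilde f$ and hence $a=\bar v$, gives the same bound for the restricted $\exc$. Markov's inequality finishes the proof.
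\end{proof}

One can take $\log|\Gs|=O(\log(2d))$ in Corollary~\ref{cor:examples}(a), and $\log|\Gs|=O(d\log(1/\rho))$ in Corollary~\ref{cor:examples}(c). In the latter case, with $K$ fixed and $\eps=c/d^2$, the smooth rule needs only $\poly(d,\beta)$ samples, while the deterministic rule needs $\exp(\Omega(d))$.

\end{document}
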